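# Sharp rates in the periodic limit of non-autonomous Lagrangian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lax–Oleinik evolution of a Tonelli Lagrangian that approaches a time-periodic one at an arbitrary speed. When the Aubry set of the limit is one orbit of period one, the solutions converge up to constants, and the graphs of their differentials converge in the Hausdorff distance. Suppose that the orbit is hyperbolic with smallest positive exponent $\lambda$, and that the Lagrangian converges with exponent $\rho$. Then the two convergences have exponents $\min(\rho,\lambda)$ and $\min(\rho,\lambda/2)$, and both are optimal. We also obtain an explicit exponent for finitely many hyperbolic orbits of arbitrary periods, and show by examples that it is attained. An application to coupled oscillators is given.

## 1. Introduction

This paper determines how fast the solutions of an asymptotically periodic Hamilton–Jacobi equation, and the graphs of their differentials, approach their periodic limits.

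For an autonomous Tonelli Lagrangian on a closed manifold $M$, Fathi [9] proved that the Lax–Oleinik semigroup converges. Arnaud [1] proved that the adherences (closures) of the graphs of the differentials converge in the Hausdorff distance $d_H$; see also [2]. The solutions converge exponentially when the Aubry set consists of hyperbolic fixed points [13], and at the optimal rate $1/t$ when it consists of hyperbolic periodic orbits [6]. For time-periodic Lagrangians convergence can fail [11], but it holds exponentially under hyperbolicity assumptions [17, 18, 19].

Let $L$ and $\bar L$ be Tonelli Lagrangians (Assumption 2.1), where $\bar L$ is $1$-periodic in time and has critical value $0$. We assume that

$$\|L-\bar L\|_{C^2(\{|v|\le R\}\times[n,n+1])}\le C_R\,\varepsilon_n\qquad(R>0,\ n\in\mathbb N),\tag{1.1}$$

where

$$\varepsilon_n>0,\qquad\varepsilon_n\to0,\qquad\varepsilon_{n+1}/\varepsilon_n\to e^{-\rho},\qquad\rho\in[0,\infty).\tag{1.2}$$

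Since $\rho=0$ is allowed, this covers every $L$ such that $L(\cdot,\cdot,\cdot+n)\to\bar L$ in $C^2$ on compact sets. For $\varphi\in C(M)$ put

$$u(x,t)=T_t\varphi(x)=\min_{\gamma(t)=x}\Big\{\varphi(\gamma(0))+\int_0^tL(\gamma,\dot\gamma,s)\,ds\Big\}.$$

Let $w$ be an $N$-periodic viscosity solution of $\partial_tw+\bar H(x,d_xw,t)=0$, where $\bar H$ is the Hamiltonian of $\bar L$. We take $N=1$ except in Theorem 1.2. Let $G(w)\subset T^*(M\times\mathbb R/N\mathbb Z)$ be the graph of $dw$, and let

$$G_n(u)=\{(x,\,t\bmod N,\,d_xu,\,\partial_tu):\ n\le t<n+N,\ u\text{ is differentiable at }(x,t)\}.$$

We estimate the two errors

$$E_n(\varphi)=\operatorname{osc}_{M\times[n,n+1]}(u-w),\qquad D_n(\varphi)=d_H\big(\overline{G_n(u)},\overline{G(w)}\big).$$

For a hyperbolic orbit, let $\lambda$ be its smallest positive Lyapunov exponent. If its period is one, let $\nu+1$ be the size of the largest Jordan block among its Floquet multipliers of modulus $e^{-\lambda}$, and set

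$$\Theta_n=(1+n)^\nu e^{-\lambda n},\qquad\beta_n=\sum_{j=0}^n\Theta_{n-j}\,\varepsilon_j.$$

Thus $\beta_n\asymp\varepsilon_n$ if $\rho<\lambda$, and $\beta_n\asymp\Theta_n$ if $\rho>\lambda$. We can now state our main result.

**Theorem 1.1.** *Suppose that the Aubry set of $\bar L$ is a single orbit of period one, and let $w$ be a weak KAM solution. Then $E_n(\varphi)\to0$ and $D_n(\varphi)\to0$, uniformly in $\varphi\in C(M)$. If the orbit is hyperbolic, there are $C$ and $n_0$ such that, for all $\varphi$ and all $n\ge n_0$,*

*(i) $E_n(\varphi)\le C\beta_n$;*

*(ii) $D_n(\varphi)\le C\big(\varepsilon_n+\sqrt{\Theta_n}\big)$.*

The second result allows several orbits and arbitrary periods.

**Theorem 1.2.** *Suppose that $\rho>0$ and that the Aubry set of $\bar L$ consists of finitely many hyperbolic periodic orbits, with minimal periods $N_i\in\mathbb N$ and smallest positive exponents $\lambda_i$. Let $N=\operatorname{lcm}(N_i)$ and*

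$$\frac1\kappa=\sum_i\frac{N_i}{\lambda_i}+\Big(\frac1\rho-\frac1{\max_i\lambda_i}\Big)_+.\tag{1.3}$$

*For every $\varphi$ there is an $N$-periodic solution $w$ such that, for every $\kappa'<\kappa$,*

$$\|T_t\varphi-w(\cdot,t)\|_\infty\le Ce^{-\kappa't},\qquad D_n(\varphi)\le Ce^{-\kappa'n/3}$$

*for $t,n\ge n_0$, $n\in N\mathbb N$. The constants $C$ and $n_0$ do not depend on $\varphi$.*

The third result gives lower bounds. We write $u_n=u(\cdot,n)$ and $w_0=w(\cdot,0)$.

**Theorem 1.3.** *The following hold with some $c>0$ and for all large $n$. In (a) and (b), $\bar L$ is any Lagrangian as in the hyperbolic case of Theorem 1.1.*

*(a) For every sequence satisfying (1.2) there are $L$ satisfying (1.1) and $\varphi$ such that $\operatorname{osc}(u_n-w_0)\ge c\varepsilon_n$ and $D_n(\varphi)\ge c\varepsilon_n$.*

*(b) For $L=\bar L$ there is $\varphi$ such that $\operatorname{osc}(u_n-w_0)\ge c\Theta_n$.*

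*(c) For every $\lambda>0$ there is $L=\bar L$ on the circle, as in Theorem 1.1 and with $\Theta_n=e^{-\lambda n}$, such that $\sup_\varphi D_n(\varphi)\ge c\sqrt{\Theta_n}$.*

*(d) For all $k\ge2$ and $\lambda_1,\dots,\lambda_k,\rho>0$ there is an example of Theorem 1.2, with all $N_i=1$ and $\varepsilon_n=e^{-\rho n}$, in which $\|u_n-w_0\|_\infty\ge ce^{-\kappa n}$.*

In particular, (i) is the exact order for every $\bar L$ when $\rho\ne\lambda$. We do not claim optimality of the subexponential factor at $\rho=\lambda$, or of the exponent $\kappa/3$.

The closest earlier work is that of Danesi, Mendico, Tao and Wang [8, Theorem 1.1]. They assume $\varepsilon_n=e^{-\rho n}$ and a single hyperbolic periodic orbit. They state that $\mathcal T_t\varphi=T_t\varphi-\min_MT_t\varphi$ converges at the rate $e^{-\rho n}$, and that the adherences converge, without a rate. Since

$$\tfrac12\operatorname{osc}_M(u-w)(\cdot,t)\le\big\|\mathcal T_t\varphi-\big(w(\cdot,t)-\min_Mw(\cdot,t)\big)\big\|_\infty\le\operatorname{osc}_M(u-w)(\cdot,t),$$

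Theorem 1.1(i) gives their rate for an orbit of period one when $\rho<\lambda$. Theorem 1.3(b) shows that their rate cannot hold when $\rho>\lambda$. For the adherences we use the differential of $T_t\varphi$ itself. Subtracting the minimum leaves $d_xu$ unchanged, but it adds a function of time to the equation.

For $L=\bar L$ on the torus, Sánchez-Morgado [17] proved exponential convergence of the solutions in the situation of Theorem 1.2, with an unspecified exponent and a constant depending on $\varphi$. The only earlier Hausdorff rate we know of concerns dissipative contact equations [14].

The idea behind (ii) is as follows. Near the orbit, $u-w$ splits into a $C^2$-small part, produced by $L-\bar L$, and a part that is only Lipschitz-small, produced by the initial datum. A characteristic that stays minimizing for a further time $\delta$ is a nondegenerate minimizer with modulus $\delta$. It therefore survives $C^2$ perturbations of size $\delta$ and Lipschitz perturbations of size $\delta^2$. This mechanism is related to Mather's crossing lemma [16] and to the Lipschitz continuity of the cut time [12, 15, 5].

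Finally, we apply Theorem 1.1 to a Kuramoto type model like the one in [8].

**Organization of the paper.** Section 2 recalls weak KAM theory and localizes the minimizers. Section 3 proves stability estimates for adherences. Sections 4, 5 and 6 prove Theorems 1.1, 1.2 and 1.3. Section 7 contains the application.

## 2. Background on weak KAM theory

Throughout, $M$ is a closed connected Riemannian manifold of dimension $d$.

**Assumption 2.1.** A Tonelli Lagrangian is a $C^\infty$ function $L(x,v,t)$ such that $\partial_v^2L$ is positive definite, $L$ is superlinear in $v$ uniformly in $(x,t)$, and the Euler–Lagrange flow is complete.

Only times $t\ge0$ matter for $L$. Objects attached to $\bar L$ carry a bar. The constants $C,c,n_0$ may change from line to line, and in Sections 2–5 they never depend on $\varphi$.

### 2.1. Characteristics and the Aubry set

Let $F_{s,t}(y,x)$ be the minimal action from $(y,s)$ to $(x,t)$. It is attained by *minimizers*, which solve the Euler–Lagrange equation. The *lift* of an extremal $\gamma$ is the Hamiltonian orbit $z_t=(\gamma,\partial_vL(\gamma,\dot\gamma,t))$.

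A *weak KAM solution* is a continuous function $w$, $1$-periodic in $t$, such that $w(x,t)=\min_y\{w(y,s)+\bar F_{s,t}(y,x)\}$ for all $s<t$. A curve is *calibrated* by $w$ if its action equals the increment of $w$ along it. A *characteristic* of $w$ is a calibrated curve on $(-\infty,t]$. A characteristic of $u$ is a curve on $[0,t]$ realizing $T_t\varphi$.

We use the following standard facts [3, 7, 10, 16].

* Weak KAM solutions exist, are Lipschitz, and are the $1$-periodic viscosity solutions.
* The functions $\bar F_{s,t}$ with $t-s\ge1$ are uniformly bounded and equi-Lipschitz.
* Every point is the end of a characteristic, and the solution is differentiable at the interior points of characteristics. At a point of differentiability, the differential is $(p,-H(x,p,t))$, where $p$ is the momentum of any characteristic ending there.
* The function $\Phi=\inf_{n\ge1}\bar F_{0,n}$ is Lipschitz, satisfies the triangle inequality, and has $\Phi(y,y)\ge0$. The Aubry set is an invariant graph whose time-zero slice projects onto $\mathcal A_0=\{y:\Phi(y,y)=0\}$. Its orbits are calibrated by every weak KAM solution.

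### 2.2. A priori estimates

Let $\phi_{s,t}$ be the Hamiltonian evolution from time $s$ to time $t$. By (1.1) and the Legendre transform, $H-\bar H=O(\varepsilon_n)$ in $C^2$ on compact sets of $(x,p)$, for $t\in[n,n+1]$ and large $n$. Since $\bar H$ is smooth and complete, Gronwall's inequality gives

$$\|\phi_{s,t}-\bar\phi_{s,t}\|_{C^1}\le C\varepsilon_n\tag{2.1}$$

on each compact set, for large $n$ and for $s,t$ at bounded distance from $n$.

**Lemma 2.2.** *Minimizers of $L$ on subintervals of $[n_0,\infty)$ of length at least one have uniformly bounded speed.*

*Proof.* On a unit interval, the action of a minimizer is at most that of a minimal geodesic, hence is bounded. By uniform superlinearity, the speed is below a fixed constant at some instant. Completeness of $\bar L$ and (2.1) then bound the speed on the whole interval. ∎

Consequently $u$ is Lipschitz for large times, uniformly in $\varphi$. Moreover, for integers $a\ge n_0$ and for $t\ge a+1$,

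$$|F_{a,t}-\bar F_{a,t}|\le C\sum_{a\le j\le t}\varepsilon_j.\tag{2.2}$$

### 2.3. Localization of minimizers

In this subsection $\mathcal A_0=\{x_1,\dots,x_k\}$, and the orbit $\gamma_i$ through $x_i$ has period one. Let $\zeta_i$ be its lift at time $0$. The times $a,b,j$ are integers. Both lemmas below apply in particular to $L=\bar L$, where no restriction $a\ge n_0$ is needed.

**Lemma 2.3.** *Suppose that $\sum\varepsilon_n<\infty$, and let $U_i$ be neighborhoods of $\zeta_i$. For every small $\eta>0$ there are $n_0$ and $K$ such that every minimizer $\gamma$ of $L$ on $[a,b]$, with $n_0\le a<b$, has the following properties.*

*(1) If $\gamma(a),\gamma(b)\in B_\eta(x_i)$, then $z_j\in U_i$ for $a\le j\le b$.*

*(2) There are at most $K$ times $j$ with $\gamma(j)\notin\bigcup_iB_\eta(x_i)$.*

*Proof.* Fix a weak KAM solution $w$. Define the *defect* of an arc as its $\bar L$-action minus the increment of $w$. The defect is nonnegative and additive. By Lemma 2.2 and (2.2),

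$$\int_a^b\bar L(\gamma,\dot\gamma,t)\,dt\le\bar F_{a,b}(\gamma(a),\gamma(b))+C\sum_{j\ge a}\varepsilon_j.\tag{2.3}$$

(1) We may assume that the projections of the $U_i$ have disjoint closures. Put $\sigma=\eta+\sum_{j\ge n_0}\varepsilon_j$. Since $\bar F_{a,b}(x_i,x_i)=0$, the $\bar L$-action and the defect of $\gamma$ are at most $C\sigma$. Cutting $\gamma$ at $j$ and exchanging the two pieces gives $\Phi(\gamma(j),\gamma(j))\le C\sigma$. Hence all the points $\gamma(j)$ approach $\mathcal A_0$ uniformly as $\sigma\to0$.

A calibrated curve on $[0,1]$ that starts at $x_i$ equals $\gamma_i$. Indeed, its backward prolongation by $\gamma_i$ is calibrated, and so has no corner. By compactness, there is $r>0$ such that, for small $\sigma$, the condition $\gamma(j)\in B_r(x_i)$ implies $z_j,z_{j+1}\in U_i$. Since $\gamma(j+1)$ is close to $\mathcal A_0$, it then lies in $B_r(x_i)$. Induction on $j$ proves (1).

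(2) By (2.3), the total defect is bounded. Given $\sigma>0$, split the integers of $[a,b]$ into at most $C/\sigma+1$ blocks of consecutive integers, each with defect at most $\sigma$. If $j<j'$ lie in one block and $d(\gamma(j),\gamma(j'))\le\sigma$, then $\Phi(\gamma(j),\gamma(j))\le C\sigma$. For small $\sigma$ this forces $\gamma(j)\in\bigcup_iB_\eta(x_i)$. The exceptional points of one block are therefore $\sigma$-separated, so their number is bounded. ∎

For one orbit, summability is unnecessary.

**Lemma 2.4.** *Let $k=1$, and let $U$ be a neighborhood of $\zeta_1$. There are $\eta,\ell,n_0$ with the following property. If $\gamma$ is a minimizer of $L$ on $[a,b]$, with $n_0\le a<b$, and $j\in[a,b]$, then $z_j\in U$ provided that*

$$\big(j-a\ge\ell\ \text{ or }\ \gamma(a)\in B_\eta(x_1)\big)\quad\text{and}\quad\big(b-j\ge\ell\ \text{ or }\ \gamma(b)\in B_\eta(x_1)\big).$$

*Proof.* Otherwise, take counterexamples with $\eta\to0$ and $\ell,n_0\to\infty$, and translate $j$ to $0$. By Lemma 2.2, (2.1) and (2.2), a subsequence converges to a minimizer of $\bar L$ on an interval containing $0$. Its lift at time $0$ is not $\zeta_1$.

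This minimizer equals $x_1$ at each finite end of the interval. By Lemma 2.3(2), it tends to $x_1$ along the integers at each infinite end. By Lemma 2.3(1), its lift at time $0$ lies in every neighborhood of $\zeta_1$, which is a contradiction. ∎

In particular, when $k=1$, every characteristic of $w$ is backward asymptotic to $\gamma_1$. Normalizing $w_0(x_1)=0$, we obtain

$$w_0=\Phi(x_1,\cdot).\tag{2.4}$$

## 3. Stability of adherences

In this section the Aubry set is arbitrary, and $w$ is any weak KAM solution. Fix an integer $\ell\ge2$, on which the constants may depend. Let $n$ be large, $m=n-\ell$ and $s\in[n-1,n+1]$. We label the pairs $(L,u)$ and $(\bar L,w)$ as $(L^1,u^1)$ and $(L^2,u^2)$, *in either order*. We use a fixed finite atlas, and all momenta range over a fixed large bounded set.

### 3.1. A preliminary lemma

Let $\xi$ be the $L^i$-extremal whose lift at time $s$ is $(x,p)$, and define

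$$J^i(x,p)=u^i(\xi(m),m)+\int_m^sL^i(\xi,\dot\xi,t)\,dt.$$

These functions are uniformly Lipschitz. We have $u^i(x,s)=\min_pJ^i(x,p)$, and the minimum is attained at the final momenta of characteristics. By (1.1) and (2.1),

$$\operatorname{osc}(J^1-J^2)\le C\big(\operatorname{osc}_M(u_m-w_0)+\varepsilon_n\big).\tag{3.1}$$

**Lemma 3.1.** *There are $c,\delta_0>0$ with the following property. Suppose that a characteristic of $u^1$ is defined up to time $s+\delta$, where $0<\delta\le\delta_0$, and has lift $(x,p)$ at time $s$. Then*

$$J^1(x,p+\pi)-J^1(x,p)\ge c\,\delta\,|\pi|^2.$$

*Proof.* Deform the extremal through $(x,p+\pi)$ linearly on $[s-\delta_0,s]$ so that it ends at $x+h$. The first variation formula gives

$$u^1(x+h,s)\le J^1(x,p+\pi)+(p+\pi)\cdot h+C|h|^2.\tag{3.2}$$

Next, for $|h|\le\delta$, deform the given characteristic linearly on $[s,s+\delta]$ so that it starts at $x+h$ and keeps its endpoint. Its action changes by $-p\cdot h+O(|h|^2/\delta)$. Hence

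$$u^1(x+h,s)\ge u^1(x,s)+p\cdot h-C|h|^2/\delta.\tag{3.3}$$

Since $u^1(x,s)=J^1(x,p)$, the lemma follows by taking $h=-c'\delta\pi$ with $c'$ small. ∎

We record a standard consequence. Let $(\gamma_1(t),p_1(t))$ be an orbit in the Aubry set. By (3.2) and (3.3), $w(\cdot,t)$ differs by $O(|h|^2)$ from its tangent affine function at $\gamma_1(t)$. Apply (3.2) at a nearby point $x$, with $|h|=|x-\gamma_1(t)|$. This gives

$$|p-p_1(t)|\le C|x-\gamma_1(t)|\tag{3.4}$$

for the final momentum $p$ of every characteristic of $w$ that ends at $(x,t)$.

### 3.2. The Hausdorff estimates

**Proposition 3.2.** *(1) We have $D_n\le C\big(\operatorname{osc}_M(u_m-w_0)+\varepsilon_n\big)^{1/3}$.*

*(2) Let $B'\Subset B$ be fixed coordinate balls, with $w_0$ smooth near $\bar B$. Suppose that every characteristic of $u$ or $w$ that is defined up to time $n-1$ lies in $B'$ at time $m$. Suppose also that $u_m-w_0=g+r$ on $B$, where*

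$$\|dg\|_{C^1(B)}\le\alpha,\qquad\operatorname{Lip}(r)\le\theta,\qquad\operatorname{osc}_M(u_m-w_0)+\varepsilon_n\le\alpha.$$

*Then $D_n\le C(\alpha+\sqrt\theta)$.*

*Proof.* Since $D_n$ is bounded, we may assume that the right-hand sides are small.

**Step 1.** We claim that $D_n\le C\delta$ whenever $\delta\in[\varepsilon_n,\delta_0]$ has the following property, for both labelings and all $s\in[n-1,n+1]$.

> (P) If a characteristic of $u^1$ is defined up to time $s+\delta$ and has lift $(x,p)$ at time $s$, then some characteristic of $u^2$ ends at time $s$ with lift within $C\delta$ of $(x,p)$.

Indeed, each point of $G_n(u)$ or $G(w)$ comes from the end of a characteristic at some time $s+\delta$. For $G(w)$, periodicity lets us choose $s\in(n,n+1]$. Going back by time $\delta$ moves the point by $O(\delta)$. The end of the characteristic given by (P) is a limit of its interior points, so it defines a point of the other adherence. The last coordinates are $-H$ and $-\bar H$, and they differ by $O(\delta+\varepsilon_n)$. This proves the claim.

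**Step 2.** Let $\delta^3=\operatorname{osc}_M(u_m-w_0)+\varepsilon_n$. With $(x,p)$ as in (P), let $p+\pi$ be the final momentum of a characteristic of $u^2$ ending at $(x,s)$. Then $J^2(x,p+\pi)\le J^2(x,p)$. Lemma 3.1 and (3.1) give $c\delta|\pi|^2\le C\delta^3$. This is (P), and (1) follows.

**Step 3.** For (2), write $u^i(\cdot,m)=\tilde u^i+r^i$ on $B$. Here $(\tilde u^i,r^i)$ is $(w_0+g,r)$ for $u$, and $(w_0,0)$ for $w$.

Let $(y,\omega)$ be the lift at time $m$ of the characteristic in (P). Then $y\in B'$ and $|\omega-d\tilde u^1(y)|\le\theta$. Put

$$(x',p')=\phi^2_{m,s}\big(y,\ \omega-d\tilde u^1(y)+d\tilde u^2(y)\big).$$

By (2.1), this point is within $C\alpha$ of $(x,p)$. Define

$$V^1(\pi)=J^1(x,p+\pi)-J^1(x,p),\qquad V^2(\pi)=J^2(x',p'+\pi)-J^2(x',p').$$

We claim that

$$|V^1(\pi)-V^2(\pi)|\le C\alpha|\pi|^2+C\theta|\pi|.\tag{3.5}$$

Fix a small $\pi_0>0$. By (3.1), the left side is at most $C\alpha$, which proves (3.5) for $|\pi|\ge\pi_0$.

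For $|\pi|\le\pi_0$, let $(Y^i(\pi),\Omega^i(\pi))$ be the lift at time $m$ of the extremal used in the first term of $V^i(\pi)$. Then $Y^i(0)=y$, so $Y^i(\pi)\in B$. By (2.1) and the smoothness of $\bar\phi$, the maps $(Y^1,\Omega^1)$ and $(Y^2,\Omega^2)$ are $C\alpha$-close in $C^1$. The first variation formula gives

$$d\big(V^i-r^i\circ Y^i\big)=W^i\cdot DY^i,\qquad W^i=d\tilde u^i\circ Y^i-\Omega^i.$$

By the choice of $(x',p')$, we have $W^1(0)=W^2(0)$, and this vector has norm at most $\theta$. Since $D^2w_0$ is Lipschitz and $\|D^2g\|\le\alpha$, we also have $\|DW^1-DW^2\|\le C\alpha$. Therefore

$$|W^1\cdot DY^1-W^2\cdot DY^2|\le C|W^1-W^2|+C\alpha|W^2|\le C\alpha|\pi|+C\alpha\theta.$$

Integrate along the segment from $0$ to $\pi$, and use $\operatorname{Lip}(r^i\circ Y^i)\le C\theta$. This proves (3.5).

Now let $p'+\pi$ be the final momentum of a characteristic of $u^2$ ending at $(x',s)$. Then $V^2(\pi)\le0$, so Lemma 3.1 and (3.5) give

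$$c\delta|\pi|^2\le C\alpha|\pi|^2+C\theta|\pi|.$$

Take $\delta=K(\alpha+\sqrt\theta)$ with $K$ large. Then $|\pi|\le C\sqrt\theta$, and (P) holds. ∎

## 4. Proof of Theorem 1.1

### 4.1. Orbits near a hyperbolic point

Put $f=\bar\phi_{0,1}$ and $f_j=\phi_{j,j+1}$, so that $\|f_j-f\|_{C^1}\le C\varepsilon_j$ on compact sets. Near a hyperbolic fixed point of $f$, take smooth coordinates $z=(x,q)\in\mathbb R^d\times\mathbb R^d$ centered at that point, in which the local unstable manifold is $\{q=0\}$. Then

$$Df(0)=\begin{pmatrix}A&A'\\0&P\end{pmatrix},\qquad\|P^n\|\le C\Theta_n.$$

Since $f$ is symplectic, $A^{-1}$ also has spectral radius $e^{-\lambda}$.

Fix $\mu\in(0,\lambda)$ with $\mu\ne\rho$. Choose Euclidean norms such that $\|A^{-1}\|,\|P\|<e^{-\mu}$. By rescaling the norm of $q$, we can make $\|A'\|$ as small as we wish. Let $U=\{|x|,|q|\le r_0\}$ with $r_0$ small.

The second component of $f$ vanishes on $\{q=0\}$. Hence, if $j$ is large, $z_{j+1}=f_j(z_j)$ and $z_j,z_{j+1}\in U$, then

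$$|q_{j+1}-Pq_j|\le C|z_j||q_j|+C\varepsilon_j.\tag{4.1}$$

**Lemma 4.1.** *If $a\ge n_0$ and an orbit lies in $U$ at the times $a\le j\le b$, then*

$$|q_j|\le C\big(e^{-\mu(j-a)}+\varepsilon_j\big),\qquad|z_j|\le C\big(e^{-\mu(j-a)}+e^{-\mu(b-j)}+\varepsilon_j\big).$$

*If $L=\bar L$, then $|z_j|\le C\big(e^{-\mu(j-a)}|z_a|+e^{-\mu(b-j)}|z_b|\big)$, with no restriction on $a$.*

*Proof.* Write $z_j=(x(j),q_j)$. For small $r_0$,

$$|q_{j+1}|\le e^{-\mu}|q_j|+C\varepsilon_j,\qquad|x(j)|\le e^{-\mu}|x(j+1)|+C|q_j|+C\varepsilon_j.$$

Iterate the first inequality forward from $a$, and the second backward from $b$. By (1.2) and $\mu\ne\rho$,

$$\sum_{l=a}^je^{-\mu(j-l)}\varepsilon_l\le C\big(\varepsilon_j+e^{-\mu(j-a)}\big),\qquad\sum_{l\ge j}e^{-\mu(l-j)}\varepsilon_l\le C\varepsilon_j,\tag{4.2}$$

which gives the estimates. When $L=\bar L$, the terms in $\varepsilon_j$ are absent. ∎

The next lemma removes the loss from $\lambda$ to $\mu$.

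**Lemma 4.2.** *Let $K,\sigma>0$ and $e_j\ge0$. Suppose that, for $a\le j<b$,*

$$|y_{j+1}-Py_j|\le K\big(e^{-\sigma(j-a)}+e^{-\sigma(b-j)}\big)|y_j|+e_j.$$

*Then, with $C=C(P,\sigma,K)$,*

$$|y_b|\le C\Big(\Theta_{b-a}|y_a|+\sum_{j=a}^{b-1}\Theta_{b-j}e_j\Big).$$

*If all $e_j=0$ and $K$ is small, then $|y_b-P^{b-a}y_a|\le C(P,\sigma)K\,\Theta_{b-a}|y_a|$.*

*Proof.* Write $y_{j+1}=(P+R_j)y_j+e_j'$, where $|e'_j|\le e_j$ and $\|R_j\|\le K(e^{-\sigma(j-a)}+e^{-\sigma(b-j)})$. For $a\le i\le l\le b$, let $\Pi_{l,i}=(P+R_{l-1})\cdots(P+R_i)$. Then

$$\Pi_{l,i}=P^{l-i}+\sum_{j=i}^{l-1}P^{l-1-j}R_j\Pi_{j,i}.$$

In this sum,

$$\Theta_{l-1-j}\Theta_{j-i}\le C\Theta_{l-i}\big(1+\min(j-a,b-j)\big)^\nu.$$

Moreover, $\sum_j(1+\min(j-a,b-j))^\nu\|R_j\|\le CK$. So $Q=\max_{i,l}\|\Pi_{l,i}\|/\Theta_{l-i}$ satisfies

$$\|\Pi_{l,i}-P^{l-i}\|\le CKQ\,\Theta_{l-i},\qquad Q\le C+CKQ.$$

For small $K$ this bounds $Q$, and both assertions follow by variation of constants.

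For general $K$, remove $j_0$ indices from each end of $[a,b]$. This replaces $K$ by $Ke^{-\sigma j_0}$, which is small for a fixed large $j_0$. The removed factors change the bound on $Q$ only by a constant. ∎

### 4.2. Convergence of the solutions

Let $B$ be a ball centered at $x_1$. By Lemma 2.4, there is $\ell$ such that, for large $n$, every characteristic of $u$ or $w$ defined up to time $n-1$ lies in $B$ at time $m=n-\ell$. For $t\in[n,n+1]$, the minima expressing $u(x,t)$ and $w(x,t)$ in terms of $u_m$ and $w_0$ may thus be restricted to $B$. By (2.2),

$$E_n\le\operatorname{osc}_B(u_m-w_0)+C_B\,\varepsilon_n.\tag{4.3}$$

The functions $u_m-w_0$ are equi-Lipschitz, and $B$ is arbitrary. Hence $E_n\to0$ uniformly in $\varphi$. Proposition 3.2(1) then gives $D_n\to0$ uniformly in $\varphi$. This proves the first assertion of the theorem.

From now on the orbit is hyperbolic. The following lemma is well known (see [4, 7]); we include its short proof.

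**Lemma 4.3.** *Near $x_1$, the function $w_0$ is smooth and the graph of $dw_0$ is the local unstable manifold of $\zeta_1$.*

*Proof.* Consider a characteristic of $w$ that ends at time $0$ at a point $x$ near $x_1$. By Lemma 2.4, its lift stays near $\zeta_1$ at all integer times $j\le0$. Its final lift $(x,p)$ therefore lies on the local unstable manifold. By (3.4), the $d$-dimensional unstable space projects onto $T_{x_1}M$. Hence this manifold is locally a smooth graph, and it contains $dw_0(x)$ for almost every $x$ near $x_1$. ∎

We may therefore use the symplectic coordinates $(x,q)$ with $q=p-dw_0(x)$ in Section 4.1. Choose $\mu\in(\lambda/2,\lambda)$ with $\mu\neq\rho$, and put $\alpha_j=\varepsilon_j+e^{-\mu j}$. By (4.2), $\beta_j\le C\alpha_j$.

*Proof of (i).* Fix a small neighborhood $U'\subset U$ of $\zeta_1$. By Lemma 2.4, there are a coordinate ball $B$ around $x_1$ and a large fixed integer $a$ with the following property. Every characteristic of $u$ that ends in $B$ at an integer time $b>a$ satisfies $z_j\in U'$ for $a\le j\le b$.

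If it ends at a point $x$ where $u_b$ is differentiable, then $q_b=du_b(x)-dw_0(x)$, by (3.2).

If $\rho=0$, Lemma 4.1 gives $|q_b|\le C\varepsilon_b\le C\beta_b$. If $\rho>0$, choose $0<\sigma<\min(\mu,\rho)$. Lemma 4.1 then gives

$$|z_j|+\alpha_j\le C\big(e^{-\sigma(j-a)}+e^{-\sigma(b-j)}\big).\tag{4.4}$$

By (4.1) and Lemma 4.2, we again have $|q_b|\le C\beta_b$.

In both cases $\operatorname{osc}_B(u_b-w_0)\le C\beta_b$. Since $\beta_{n-\ell}+\varepsilon_n\le C\beta_n$, estimate (4.3) proves (i). ∎

### 4.3. Convergence of the adherences

*Proof of (ii).* **Step 1.** We construct the $C^2$-small part by the usual graph transform.

For $j\ge a$, the derivative $Df_j$ is close to $\operatorname{diag}(A,P)$ on $U$. Let $\psi_j$ be a $C^1$ map on $\{|x|\le r_0\}$ with $|\psi_j|\le r_0$ and $\|D\psi_j\|\le1$. The first component of $x\mapsto f_j(x,\psi_j(x))$ is a small Lipschitz perturbation of $A$. By the contraction principle, it is injective, its image covers $\{|x|\le r_0\}$, and its inverse is $e^{-\mu}$-Lipschitz.

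Thus the image of the graph of $\psi_j$ is, over this ball, the graph of a $C^1$ map $\psi_{j+1}$. The $x$-derivative of the second component of $f$ is $O(|q|)$. Therefore

$$\|\psi_{j+1}\|_\infty\le e^{-\mu}\|\psi_j\|_\infty+C\varepsilon_j,$$

$$\|D\psi_{j+1}\|_\infty\le e^{-2\mu}\|D\psi_j\|_\infty+C\|\psi_j\|_\infty+C\varepsilon_j.$$

Start from $\psi_a=0$. By (4.2), and since $\lim\alpha_{j+1}/\alpha_j>e^{-2\mu}$, these inequalities give

$$\|\psi_j\|_{C^1}\le C\alpha_j,$$

with $C$ independent of $a$. For large $a$, the construction therefore continues for all $j\ge a$. The graphs are Lagrangian, so $\psi_j=dg_j$ for some $C^2$ functions $g_j$.

**Step 2.** Consider a characteristic as in the proof of (i), and put $y_j=q_j-\psi_j(x(j))$. If $U'$ is small and $a$ is large, the point $f_j(x(j),\psi_j(x(j)))$ lies over $\{|x|\le r_0\}$, and hence on the graph of $\psi_{j+1}$. Comparing it with $z_{j+1}$ by the mean value theorem gives

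$$|y_{j+1}-Py_j|\le C\big(|z_j|+\alpha_j\big)|y_j|.$$

If $\rho>0$, then (4.4) and Lemma 4.2 give $|y_b|\le C\Theta_b$. If $\rho=0$, we use that $|y_{j+1}|\le e^{-\mu}|y_j|$ for small $U'$ and large $a$. This gives $|y_b|\le Ce^{-\mu b}\le C\varepsilon_b^2$. In both cases,

$$\operatorname{Lip}\big((u_b-w_0-g_b)|_B\big)\le C(\Theta_b+\varepsilon_b^2).$$

**Step 3.** Take a ball $B'\Subset B$ around $x_1$, and choose $\ell$ for $B'$ by Lemma 2.4. By (i), $\operatorname{osc}_M(u_m-w_0)\le C\alpha_m$ for $m=n-\ell$. So Proposition 3.2(2) applies with $g=g_m$, $\alpha=C\alpha_m$ and $\theta=C(\Theta_m+\varepsilon_m^2)$. Since $\mu>\lambda/2$, it gives $D_n\le C(\varepsilon_n+\sqrt{\Theta_n})$. ∎

## 5. Proof of Theorem 1.2

As in [13, 17], we modify a minimizer while it is close to the Aubry set. The exponent comes from a second-order estimate of the cost of this modification, which includes the effect of shifting time in $L$.

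**Step 1: reductions.** Replace $L$ by $NL(x,v/N,Nt)$, and do the same for $\bar L$. This preserves actions and multiplies $\lambda_i,\rho,\kappa$ by $N$. It also preserves $\mathcal A_0$, because a loop can be repeated $N$ times. An orbit of period $N_i$ becomes $N_i$ orbits of period one. We may therefore assume that all periods are one.

Choose $\rho'<\rho$ and $\mu_i<\lambda_i$, with $\mu_i\ne\rho'$. Let $\kappa'$ be given by (1.3) with these numbers in place of $\rho$ and $\lambda_i$. Then $\kappa'\le\rho'$, and $\kappa'$ can be made arbitrarily close to $\kappa$. We may replace $\varepsilon_n$ by $e^{-\rho'n}$ in (1.1).

**Step 2: a long stay.** Apply Lemma 2.3 to neighborhoods $U_i$ in which Lemma 4.1 holds with exponent $\mu_i$. Let $\gamma$ be a characteristic realizing $u_n(x)$.

Take the first integer time $a\ge n_0$ at which $\gamma$ lies in some $B_\eta(x_i)$, and the last integer time $b$ at which it lies in that same ball. Repeat this after $b$. We obtain disjoint intervals $[a,b]$, which we call *stays*, with distinct indices $i$. By Lemma 2.3, $z_j\in U_i$ during the corresponding stay, and the total length of the stays is at least $n-C$.

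Let $K_*$ be the maximum of $\min\{\mu_i(b-a),\rho'b\}$ over all stays. The stays with $\rho'b\le K_*$ have total length at most $K_*/\rho'$. Every other stay has length at most $K_*/\mu_i$. If a stay of the first kind exists, it uses up one index. Hence

$$n-C\le K_*\max\Big\{\sum_i\frac1{\mu_i},\ \frac1{\rho'}+\sum_i\frac1{\mu_i}-\frac1{\max_i\mu_i}\Big\}=\frac{K_*}{\kappa'}.$$

So there is a stay $[a,b]$ such that

$$\Xi:=e^{-\mu_i(b-a)}+e^{-\rho'b}\le Ce^{-\kappa'n}.$$

**Step 3: inserting or removing one period.** Let $\xi_j=\gamma(j+\cdot)$ on $[0,1]$, let $m=\lfloor(a+b)/2\rfloor$, and put

$$e_j=e^{-\mu_i(j-a)}+e^{-\mu_i(b-j)}+e^{-\rho'j}.$$

By Lemma 4.1 and (2.1), $\xi_j$ is within $Ce_j$ of $\gamma_i$ in $C^1$ for $a\le j<b$.

We form two competitors. For the first, insert before $\xi_m$ a loop of duration one based at $\gamma(m)$. For the second, replace $\xi_m$ and $\xi_{m+1}$ by one arc of duration one from $\gamma(m)$ to $\gamma(m+2)$. In both cases, choose the new arc within $Ce_m$ of $\gamma_i$ in $C^1$. The competitors join $\gamma(0)$ to $x$ in times $n+1$ and $n-1$.

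The orbit $\gamma_i$ is a closed extremal of zero action. So an arc $\xi$ within $Ce_m$ of it has $\bar L$-action

$$p_i\cdot(\xi(1)-\xi(0))+O(e_m^2)$$

in a chart at $x_i$, where $\zeta_i=(x_i,p_i)$. The linear terms telescope. Hence both modifications change the $\bar L$-action by $O(e_m^2)$.

Next, put

$$\Delta_j(\xi)=\int_0^1(L-\bar L)(\xi,\dot\xi,j+t)\,dt.$$

On arcs of bounded speed, $\Delta_j$ is bounded by $C\varepsilon_j$ and is $C\varepsilon_j$-Lipschitz for the $C^1$ distance. For $j>m$, the $j$-th arc of a competitor is $\xi_{j-1}$ or $\xi_{j+1}$. We use the Lipschitz bound for $m\le j\le b-2$, and the uniform bound afterwards. This gives

$$u_{n\pm1}(x)-u_n(x)\le C\Big(e_m^2+\sum_{j=m}^be^{-\rho'j}e_j+e^{-\rho'b}\Big).$$

We have $e_m\le C\sqrt\Xi$. The sum splits into three geometric sums with ratios different from one. Each is at most a constant times the sum of its first and last terms, hence at most $C\Xi$. Therefore

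$$\|u_{n+1}-u_n\|_\infty\le Ce^{-\kappa'n}.$$

**Step 4: conclusion.** The sequence $u_n$ converges to a function $w_0$, and $\|u_n-w_0\|_\infty\le Ce^{-\kappa'n}$. By (2.2), $w_0$ is a fixed point of $\bar T_1$. So $w(\cdot,t)=\bar T_tw_0$ defines a weak KAM solution. Estimate (2.2) extends the bound to all large real times, and Proposition 3.2(1) gives the bound on $D_n$. ∎

## 6. Proof of Theorem 1.3

### 6.1. The contribution of the perturbation

*Proof of (a).* Choose a smooth function $e(t)$ with $e(n)=\varepsilon_n$ and $\|e\|_{C^3[n,n+1]}\le C\varepsilon_n$. Choose $\chi\in C^\infty(M)$ with $d\chi(x_1)\ne0$, and put

$$L=\bar L+e'(t)\chi(x)+e(t)\,d\chi(x)v,\qquad\varphi=w_0+e(0)\chi.$$

The added term is a total time derivative. Hence $L$ is Tonelli and $u=w+e(t)\chi$, which gives the first bound.

The set $G_n(u)$ contains a point over $(x_1,0)$ with momentum $p_1(0)+\varepsilon_nd\chi(x_1)$. By (3.4), its distance from $G(w)$ is at least $c\varepsilon_n$. ∎

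### 6.2. The contribution of the initial datum

Let $L=\bar L$, and use the coordinates of Section 4.2. Put $\varphi_\xi=w_0+\chi(x)\,\xi\cdot x$, where $\chi$ is a cutoff equal to one near $x_1$.

**Lemma 6.1.** *For every small neighborhood $U''$ of $\zeta_1$ there is a ball $B''$ around $x_1$ with the following property. If $\xi$ is small, then every characteristic of $T_t\varphi_\xi$ that ends in $B''$ at an integer time $n\ge1$ has $q_0=\xi$ and $z_j\in U''$ for $0\le j\le n$.*

*Proof.* We have $\|u_n-w_0\|_\infty\le C|\xi|$. If the characteristic goes from $y$ to $x$, it follows that $w_0(y)+\Phi(y,x)\le w_0(x)+C|\xi|$. By (2.4),

$$\Phi(y,y)\le\Phi(y,x_1)+\Phi(x_1,y)\le C\big(|\xi|+d(x,x_1)\big).$$

Hence $y$ is close to $x_1$, and Lemma 2.3(1) applies. The initial momentum is $d\varphi_\xi(y)$, so $q_0=\xi$. ∎

*Proof of (b).* By the real Jordan form, there is a direction in which $|P^n\xi|\ge c\Theta_n|\xi|$ for all $n$. Take a small $\xi$ in this direction. Lemmas 6.1, 4.1 and 4.2, together with (4.1) without its term $\varepsilon_j$, give

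$$|du_n-dw_0-P^n\xi|\le C\operatorname{diam}(U'')\,\Theta_n|\xi|$$

almost everywhere on $B''$. If $U''$ is small, the linear function $P^n\xi\cdot x$ dominates the remainder. Thus $\operatorname{osc}_{B''}(u_n-w_0)\ge c\Theta_n$. ∎

### 6.3. A weak shock at a focal point

*Proof of (c).* **Step 1: the Lagrangian.** Let $M=\mathbb R/10\mathbb Z$. Choose a smooth even function $V_0$ that equals $\lambda^2x^2/2$ near $0$, equals $1/2$ for $1\le|x|\le5$, and is positive away from $0$. Put

$$S_0(x)=\int_0^{|x|}\sqrt{2V_0}\qquad(|x|\le5).$$

Choose a smooth $\psi\ge0$ supported in $[-\frac14,\frac14]$, with $|\psi'|\le1$, $\psi''\ge-2$, and $\psi(y)=\psi(0)-y^2$ near $0$. Let $Z$ solve

$$Z_t+\tfrac12Z_y^2=0,\qquad Z(\cdot,0)=\psi.$$

By the method of characteristics, $Z$ is smooth for $0\le t<\frac12$. It is nonnegative, is supported in $|y|\le\frac14$, and has $|Z_y|\le1$. Near $y=0$ it equals $\psi(0)-y^2/(1-2t)$.

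Let $\vartheta$ be smooth and nondecreasing, equal to $0$ near $t=0$ and to $1$ for $t\ge\frac15$. With $y=x-3-t$, define for $0\le t<\frac12$

$$S=S_0+\vartheta Z,\qquad V=V_0+\vartheta'Z-\tfrac12\vartheta(1-\vartheta)Z_y^2.$$

Put $S=S_0$ and $V=V_0$ for $\frac12\le t<1$, and extend both periodically in $t$. Then $V$ is smooth, and $V\ge\frac38$ wherever $V\ne V_0$.

Let $L=\bar L=\frac12v^2+V$. It is nonnegative and vanishes only at the rest point $x=0$. This point is the Aubry set, and it is hyperbolic with exponent $\lambda$.

**Step 2: the weak KAM solution.** Direct computation gives $S_t+\frac12S_x^2=V$ away from $x=5$ and from the half-integer times. At those times $S$ jumps downward. Hence the increment of $S$ along any curve is at most the action. Since the characteristics of $w$ come from $x=0$, and $w(0,0)=0$, we get $w\ge S$.

Consider a backward orbit of $\dot x=S_x$ starting in $\{0<t<\frac12,\ |x-3-t|<\frac12\}$. At time $0$ it lies in $(\frac52,\frac72)$. On $[-1,0]$ it has speed one and misses the preceding copy of the support of $Z$. At earlier times it lies to the left of all the copies, and it tends to $0$.

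Along this orbit, $S$ is smooth and its increment equals the action. So $w\le S$ there. The same holds for orbits starting in $\{|x|<2\}$. Thus $w=S$ is smooth on the open set $\mathcal O$ swept out by these orbits.

In particular, the characteristic $x=3+t$ shows that $\overline{G(w)}$ contains a point with $(x,t,p)=(\frac72,\frac12,1)$. Also, for some $y_*>0$,

$$w(\tfrac{13}4+y,\tfrac14)=\text{const}+y-2y^2\qquad(|y|\le y_*).\tag{6.1}$$

**Step 3: the initial datum.** Take $U''$, $B''$ and a small $\xi>0$ as in Lemma 6.1. Let $u^\pm$ be the solutions with data $\varphi_{\pm\xi}$. Consider their characteristics ending at $(\frac{13}4+y,n+\frac14)$, with $|y|\le y_*$.

By Lemma 2.4, these lie in $B''$ at time $n-\ell$, for a fixed $\ell$. By Lemma 6.1, they stay in the region where $w=\lambda x^2/2$ during $[0,n-\ell]$. By Theorem 1.1, every limit of their translates by $-n$ on $[-\ell,\frac14]$ is calibrated by $w$. For large $n$, these translates therefore stay in a fixed compact subset of $\mathcal O$.

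Along an extremal in a region where $w$ is smooth, $q=p-w_x$ satisfies $\dot q=-w_{xx}q$. Since $q(0)=\pm\xi$, we obtain, with $\theta=e^{-\lambda n}$,

$$c\theta\le\pm\partial_x(u^\pm-w)(\tfrac{13}4+y,n+\tfrac14)\le C\theta\qquad\text{for a.e. }|y|\le y_*.$$

Choose $c_n$ such that $u^+=u^-+c_n$ at $(\frac{13}4,n+\frac14)$, and take $\varphi=\min(\varphi_\xi,\varphi_{-\xi}+c_n)$. Then $u=\min(u^+,u^-+c_n)$. Up to an additive constant, the function $g(y)=(u-w)(\frac{13}4+y,n+\frac14)$ satisfies

$$-C\theta|y|\le g(y)\le-c\theta|y|\qquad(|y|\le y_*).\tag{6.2}$$

**Step 4: the lower bound.** Suppose that a point of $G_n(u)$ has coordinates $(x,t,p)$ within a small distance $\delta>0$ of $(\frac72,\frac12,1)$. Its characteristic is a straight line on an interval $[n+\frac14,n+\frac14+\tau]$, with $|\tau-\frac14|\le\delta$. It starts at $\frac{13}4+y_0$, with $|y_0|\le C\delta$.

Compare it with the straight lines that start at $\frac{13}4+y_0\pm h$ and have the same endpoint. By (6.1) and minimality,

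$$g(y_0+h)+g(y_0-h)-2g(y_0)\ge-\big(\tfrac1\tau-4\big)h^2\ge-C\delta h^2.$$

Take $h=K\delta$ with a fixed large $K$. By (6.2), the left side is at most $-c\theta h$. Hence $\theta\le C\delta^2$, and so $D_n(\varphi)\ge ce^{-\lambda n/2}$. ∎

### 6.4. A chain of orbits

*Proof of (d).* Assume that $\lambda_1=\max_i\lambda_i$. On a circle, take $\bar L=\frac12v^2+V$, where $V\ge0$ vanishes exactly at points $x_1<\dots<x_k$ of an arc $(y,x)$. Let $V=\frac12\lambda_i^2(\cdot-x_i)^2$ near $x_i$, and write $I(a,b)=\int_a^b\sqrt{2V}$.

Make $V$ so large outside the arc that reaching a fixed point of its complement costs more than $I(y,x)+2$. Curves through that point can then be ignored, and we work on an interval.

Suppose that $V(a)>0$, where $y\le a<x_k$, and let $\Sigma=\sum_{x_i>a}1/\lambda_i$. A curve from $a$ to $x$ of duration $\tau$ has $\bar L$-action at least

$$\int_a^x\sqrt{2(V+E)}-E\tau$$

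for every $E>0$. For $0<E\le1$, the derivative of the integral with respect to $E$ is $\Sigma\log(1/E)+O(1)$. So the action is at least $I(a,x)+E(\Sigma\log(1/E)-C-\tau)$. Taking $E=e^{-(\tau+C+1)/\Sigma}$ gives

$$\text{action}\ \ge\ I(a,x)+ce^{-\tau/\Sigma}.\tag{6.3}$$

Take $\varphi=K\,d(\cdot,y_0)$, with $K$ larger than the common Lipschitz constant of the $F_{0,n}$. Then $u_n(x)=F_{0,n}(y_0,x)$.

If $\rho\ge\lambda_1$, choose $L=\bar L$ and $y_0=y$. Then $\lim u_n(x)=I(y,x)$, and (6.3) with $a=y$ is the required bound.

If $\rho<\lambda_1$, choose $y_0=x_1$ and $a\in(x_1,x_2)$. Let

$$L=\bar L-\rho e^{-\rho t}\chi,$$

where $\chi$ is smooth and supported in $(y,a)$, with $0\le\chi\le1$ and $\chi(x_1)=1$. Waiting at $x_1$ for a long time shows that $\lim u_n(x)\le I(x_1,x)-1$.

Let $\tau$ be the last time at which a minimizer is at $a$. The perturbation contributes at least $-1+e^{-\rho\tau}$ to its action. By (6.3),

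$$u_n(x)\ge I(x_1,x)-1+e^{-\rho\tau}+ce^{-(n-\tau)/\Sigma},\qquad\Sigma=\sum_{i\ge2}\frac1{\lambda_i}.$$

Since $1/\kappa=1/\rho+\Sigma$, one of the last two terms is at least $ce^{-\kappa n}$. ∎

## 7. An application to coupled oscillators

Consider $d+1$ oscillators with zero natural frequencies and repulsive coupling,

$$\ddot\theta_i=\sum_ja_{ij}(t)\sin(\theta_i-\theta_j),$$

where the coefficients $a_{ij}=a_{ji}$ are smooth. The mean phase moves uniformly. On the $d$-dimensional torus of phase differences, the system has the Tonelli Lagrangian

$$L=\tfrac12|\dot\theta|^2+\tfrac12\sum_{i,j}a_{ij}(t)\big(1-\cos(\theta_i-\theta_j)\big).$$

Suppose that $\|a_{ij}-\bar a_{ij}\|_{C^2[n,n+1]}\le C\varepsilon_n$, where the $\bar a_{ij}\ge0$ are smooth, $1$-periodic, and define a connected graph at each time.

Then $\bar L\ge0$ vanishes only at the synchronous rest state, which is therefore the Aubry set. The linearized equation there is $\ddot y=\Lambda(t)y$, where $\Lambda(t)$ is the graph Laplacian on vectors of zero sum. Since $\Lambda(t)$ is positive definite, $|y|^2$ is strictly convex for every nonzero solution. No such solution is bounded on $\mathbb R$, so the orbit is hyperbolic. Theorem 1.1 now gives the following.

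**Corollary 7.1.** *For this system, $E_n\le C\beta_n$ and $D_n\le C(\varepsilon_n+\sqrt{\Theta_n})$ for large $n$, uniformly in $\varphi$. If the $\bar a_{ij}$ are constant, then $\Theta_n=e^{-\lambda n}$, where $\lambda^2$ is the smallest positive eigenvalue of the graph Laplacian.*
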